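# Sharp Tradeoffs Between Sensor Motion and Field Reconstruction Error in Large One-Dimensional Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional periodic bandlimited field with a flat spectrum is measured, in white noise, by sensors dropped independently and uniformly at random. Nordio, Chiasserini and Viterbo bounded the mean square error (MSE) of linear reconstruction from below, and studied how random sensor motion degrades the estimate. We ask how far the same amount of motion can improve the estimate when it is steered. Let $\beta$ be the ratio of harmonics to sensors, $1/\alpha$ the signal-to-noise ratio, and $\omega$ the root mean square displacement in units of the mean sensor spacing. We let the network grow with these parameters fixed, and study the least excess of the MSE over that of an optimal placement. As $\omega\to\infty$, the excess is asymptotic to $\alpha\beta/[16(1+\alpha\beta)^3\omega^2]$ for $\beta<1$, and to $\sqrt{6\pi^3}/[\Gamma(1/6)^3(1+\alpha)^2\omega]$ for $\beta=1$. For $\beta>1$, it vanishes if and only if $\omega^2\ge1/[12(\beta-1)^2]$. The lower bounds hold for every linear filter and every motion that is independent of the field and the noise. The matching constructions assume that the sensor positions are known.

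## I. Introduction

Sensors that are scattered over an area sample a physical field unevenly, and the reconstruction suffers. Nordio, Chiasserini and Viterbo [1] quantified this effect for a field with $2M+1$ harmonics and $r$ sensors. With $\beta=(2M+1)/r$ and a signal-to-noise ratio $1/\alpha$, they proved that every linear filter has normalized MSE at least
$$\frac{\alpha\beta}{1+\alpha\beta}.$$
They also let the sensors move at random. In a large network, the relevant parameter turned out to be the root mean square displacement $\omega$ in units of the mean spacing $1/r$, or equivalently ${\rm SNR}_x=1/\omega^2$.

In [1] motion is an impairment. Yet some of the platforms that motivate that work, such as underwater robots, can steer. Moving all sensors to a regular grid attains the above bound when $\beta\le1$, but requires $\omega$ of order $\sqrt r$. This raises two questions:

> *(i) If $\omega$ stays fixed as the network grows, how close to the optimum can any motion bring the MSE?*
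>
> *(ii) Which motion does so?*

The answer takes a different form in each of three regimes.

With oversampling ($\beta<1$), no finite $\omega$ attains the bound of [1]. The gap decays as $1/\omega^2$, and smoothing the sensor density with a two-sided exponential kernel is asymptotically optimal.

At the Nyquist density ($\beta=1$), the gap decays only as $1/\omega$. Its size is set by the least total variation of a function at a given mean square distance from a Brownian path. We compute this quantity, per unit length, exactly.

With undersampling ($\beta>1$), a finite amount of motion attains the best MSE of any placement. This happens precisely when ${\rm SNR}_x\le12(\beta-1)^2$.

Section II defines the model and Section III discusses earlier work. Section IV collects the metrics and tools. Sections V–VII treat the three regimes, and Sections VIII and IX summarize and conclude. Four lemmas are proved in the appendices.

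## II. Assumptions and System Model

We use the field model of [1]. With $N=2M+1$,
$$s(x)=\frac1{\sqrt N}\sum_{k=-M}^M a_k{\rm e}^{{\rm j}2\pi kx},\qquad x\in\mathbb R/\mathbb Z .$$
Sensors at $\mathbf x=[x_1,\dots,x_r]^{\rm T}$ return the measures
$$\mathbf p=\mathbf G_{\mathbf x}^\dagger\mathbf a+\mathbf n,\qquad(\mathbf G_{\mathbf x})_{kq}=N^{-1/2}{\rm e}^{-{\rm j}2\pi kx_q}.$$
The vectors $\mathbf a$ and $\mathbf n$ are uncorrelated, with zero mean and covariances $\sigma_a^2\mathbf I$ and $\sigma_n^2\mathbf I$. The ratios $\alpha=\sigma_n^2/\sigma_a^2>0$ and $\beta=N/r$ are fixed.

The initial positions $\hat x_q$ are i.i.d. and uniform. A **motion rule** is a random vector $\boldsymbol\delta\in\mathbb R^r$. It may depend on all of $\hat{\mathbf x}$ and on auxiliary randomness, but $(\hat{\mathbf x},\boldsymbol\delta)$ is independent of $(\mathbf a,\mathbf n)$. Sensor $q$ takes one measure, at $x_q=\hat x_q+\delta_q$. The **cost** of the rule is
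$$D=\frac1r\sum_{q=1}^r\mathbb E[(r\delta_q)^2],$$
and we require $D\le\omega^2$. The independent Gaussian jitter of Model B in [1] is one such rule.

The sink knows $\mathbf x$, as in Model A of [1], and applies a linear filter. Our lower bounds therefore also hold when it knows only $\hat{\mathbf x}$, as in Model B. If $(\mathbf a,\mathbf n)$ is circularly symmetric Gaussian, they hold for nonlinear estimators too, since the conditional mean given the positions is then linear.

## III. Contribution with Respect to Previous Work

Later work on the model of [1] has studied the spectrum of $\mathbf G_{\mathbf x}$, or the reconstruction error, for prescribed random positions. Examples are i.i.d. positions [2], [3] and jittered grids [4], [5]. These papers do not optimize over the motion.

Relocation of randomly dropped sensors has been studied for geometric goals such as coverage [6], [7]. The closest result we know is due to Kapelko [8]. For Poisson sensors on a line, equal spacing costs $\omega^2=\Theta(r)$, while keeping all gaps within a fixed tolerance of the mean costs $\omega^2=O(1)$. This gives orders of magnitude for two geometric targets. We optimize the reconstruction error itself, over all rules, and obtain matching constants. We know of no earlier determination of this tradeoff in any of the three regimes.

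Several of our ideas have earlier sources.

- Replacing a transport cost by the squared norm of a flux is the linearization used in random matching [9], [10].
- The exponential kernel solves the quadratic approximation problem for Brownian motion, as shown by Kabluchko and Lifshits [11].
- The trace inequalities below are Berezin's [12], and our local dimension count is in the spirit of Landau [13].
- The cluster law in Section VII is that of the one-dimensional self-gravitating gas [14], [15]. We include a short derivation for the circle.

For Brownian motion, the least variation under a uniform distance constraint is discussed in [16], and a penalized variation in [17]. We need a mean square constraint, for which we have not found the constant in the literature. Our computation combines the renewal structure of large oscillations, familiar from Neveu and Pitman [18], with the stable processes of Biane and Yor [19].

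## IV. Preliminaries

### A. Performance metrics

Let $\mathbf R_{\mathbf x}=\mathbf G_{\mathbf x}\mathbf G_{\mathbf x}^\dagger$. The error of the best linear filter, normalized to $\sigma_a^2$, is [1]
$${\rm MSE}_{\mathbf x}=\frac1N\mathsf{Tr}\{\alpha(\mathbf R_{\mathbf x}+\alpha\mathbf I)^{-1}\}.$$
Define
$$m_0=\begin{cases}\dfrac{\alpha\beta}{1+\alpha\beta},&\beta\le1,\\[2mm]1-\dfrac1{\beta(1+\alpha)},&\beta\ge1,\end{cases}\qquad\quad h_c(\lambda)=\frac{c\,(\lambda-1)^2}{(1+c)^2(\lambda+c)}.$$
The function $h_c$ is $c/(\lambda+c)$ minus its tangent at $\lambda=1$, so it is convex on $[0,\infty)$. Both $\beta\mathbf R_{\mathbf x}$ and $\mathbf G_{\mathbf x}^\dagger\mathbf G_{\mathbf x}$ have mean eigenvalue $1$. Hence
$${\rm MSE}_{\mathbf x}-m_0=\begin{cases}N^{-1}\mathsf{Tr}\,h_{\alpha\beta}(\beta\mathbf R_{\mathbf x}),&\beta\le1,\\ N^{-1}\mathsf{Tr}\,h_\alpha(\mathbf G_{\mathbf x}^\dagger\mathbf G_{\mathbf x}),&\beta\ge1.\end{cases}\tag{1}$$
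Thus $m_0$ is the least MSE of any placement. It is attained by equal spacing if $\beta\le1$, and by distinct points of a grid of step $1/N$ if $\beta\ge1$.

We call (1) the *excess*, and study
$$\mathcal E_r(\omega)=\inf_{D\le\omega^2}\mathbb E[{\rm MSE}_{\mathbf x}]-m_0 .$$
Its lower and upper limits as $M,r\to\infty$ with ratio $\beta$ are denoted by $\mathcal E^-(\omega)$ and $\mathcal E^+(\omega)$.

Constants $C$ depend at most on $\alpha$ and $\beta$. In Sections V and VI, the symbols $o(\cdot)$ and $O(\cdot)$ refer to letting first $r\to\infty$ and then $\omega\to\infty$. They are uniform over the rules.

### B. Mathematical tools

*1) Notation.* We rescale the circle to length $r$, and set $\hat y_q=r\hat x_q$ and $y_q=rx_q$. Starting from the first sensor, we relabel so that $\hat y_q$ increases. We extend both sequences by $\hat y_{q+r}=\hat y_q+r$ and $y_{q+r}=y_q+r$. A rule is *order preserving* if $y_q$ is nondecreasing.

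For $r$-periodic functions, put $\langle f\rangle=r^{-1}\int_0^rf$ and $\|f\|^2=\langle|f|^2\rangle$. Let $\mu$ and $\nu$ be the periodic counting measures of the initial and final positions. Let $S$ be the right-continuous periodic function with $S'=\mu-1$ and $S(0)=0$. Then $t+S(t)$ is the initial counting function, and $\mathbb E[(S(t+s)-S(t))^2]\le|s|$.

If $g$ is real, bounded and exponentially decaying, then $g*(\mu-1)$ is at each point a sum of $r$ i.i.d. centered terms. As $r\to\infty$,
$$\mathbb E\|g*(\mu-1)\|^2\to\int g^2,\qquad\mathbb E\langle(g*(\mu-1))^4\rangle\to3\Big(\int g^2\Big)^2+\int g^4.\tag{2}$$

*2) Trace inequalities.* Let $\mathbf e_t=N^{-1/2}[{\rm e}^{-{\rm j}2\pi kt/r}]_{|k|\le M}$. For a real measure or density $\rho$ on the circle, put
$$\mathbf T(\rho)=\beta\int\mathbf e_t\mathbf e_t^\dagger\,{\rm d}\rho(t).$$
Then $\mathbf T(1)=\mathbf I$ and $\mathbf T(\nu)=\beta\mathbf R_{\mathbf x}$. This is the Toeplitz matrix of the coefficients $\rho_k=r^{-1}\int{\rm e}^{-{\rm j}2\pi kt/r}{\rm d}\rho$, so
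$$\frac1N\|\mathbf T(\rho)\|_F^2=\sum_k(1-|k|/N)_+|\rho_k|^2.\tag{3}$$

Let $h$ be convex, $\mathbf A$ positive semidefinite, and $\mathbf E$ a matrix with orthonormal columns. Jensen's inequality, applied to each eigenvector of $\mathbf E^\dagger\mathbf A\mathbf E$, gives
$$\mathsf{Tr}\{\mathbf E^\dagger h(\mathbf A)\mathbf E\}\ge\mathsf{Tr}\,h(\mathbf E^\dagger\mathbf A\mathbf E).\tag{4}$$
The Fejér kernel $F(t)=\beta|\mathbf e_0^\dagger\mathbf e_t|^2$ is a probability density on the circle. Its multiplier at frequency $\xi=k/r$ is $(1-|\xi|/\beta)_+$. For a density $u\ge0$,
$$\frac1N\mathsf{Tr}\,h(\mathbf T(\nu))\ge\langle h(F*\nu)\rangle,\qquad\frac1N\mathsf{Tr}\,h(\mathbf T(u))\le\langle h(u)\rangle.\tag{5}$$
The first inequality is (4) with $\mathbf E=\mathbf e_t$, averaged over $t$. For the second, the eigenvalue of $\mathbf T(u)$ with unit eigenvector $\mathbf v$ is the mean of $u$ under the density $\beta|\mathbf v^\dagger\mathbf e_t|^2$. Apply Jensen's inequality and sum over an eigenbasis.

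*3) Cost and flux.* The net number of sensors that cross the point $t$ is
$$J(t)=\sum_{q\in\mathbb Z}\big(1\{\hat y_q\le t\}-1\{y_q\le t\}\big),\qquad\text{so that}\quad\nu=\mu-J'.$$
Conversely, let $U_1$ be a nondecreasing, right-continuous, integer-valued function that gains $r$ per period. For each integer $i$, send the sensor at which $t+S(t)$ reaches $i$ to the point at which $U_1$ reaches $i$. This rule is order preserving, and its flux is $J=t+S-U_1$.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, independent of $r$, such that every rule of finite cost satisfies*
$$\mathbb E\|J\|^2\le(1+\epsilon)D+C_\epsilon .$$
*Every order-preserving rule satisfies $(1-\epsilon)D\le\mathbb E\|J\|^2+C_\epsilon$.*

*Proof:* See Appendix A.

*4) Placing sensors according to a density.* The next lemma bounds the aliasing caused by replacing a slowly varying density with its quantiles.

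**Lemma 2.** *Let $u>0$ be a Lipschitz function on the circle with integer total mass, and let $U'=u$. Let $\theta$ be uniform on $[0,1)$, and let $\nu_\theta$ be the measure with counting function $\lfloor U+\theta\rfloor$. If $0<\beta_1\le\beta$ and $\beta_2>\beta_1$, then*
$$\mathbb E_\theta\,\frac1N\|\mathbf T(\nu_\theta-u)\|_F^2\le C\left[\beta-\beta_1+\langle1\{u<\beta_2\}\rangle+\frac{\|u'\|^2}{(\beta_2-\beta_1)^4}\right].$$

*Proof:* See Appendix B.

In the next two sections it suffices to construct rules of cost at most $(1+o(1))\omega^2$. One then applies the construction with $(1-\epsilon)\omega$ in place of $\omega$, and lets $\epsilon\to0$.

## V. Analysis of the Oversampled Network

**Theorem 1.** *For fixed $\alpha>0$ and $\beta<1$,*
$$\lim_{\omega\to\infty}\omega^2\mathcal E^\pm(\omega)=\frac{\alpha\beta}{16(1+\alpha\beta)^3}.$$

Set $c=\alpha\beta$, $\ell=4\omega^2$, $\kappa_\ell(t)={\rm e}^{-|t|/\ell}/(2\ell)$, and $\psi=\kappa_\ell*(\mu-1)$. By (2),
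$$\mathbb E\|\psi\|^2=\frac{1+o(1)}{4\ell},\qquad\mathbb E\|\psi'\|^2=\frac{1+o(1)}{4\ell^3},\qquad\mathbb E\langle\psi^4\rangle=O(\ell^{-2}).\tag{6}$$

### A. Lower bound

Take any rule with $D\le\omega^2$. Lemma 1 gives $\mathbb E\|J\|^2\le(1+o(1))\omega^2$. Let $b=\ell^{3/4}$ and
$$v=\kappa_b*F*(\nu-1)=\kappa_b*F*(\mu-1)-(\kappa_b*F*J)'.$$
Then $v\ge-1$ and $\mathbb E\|v\|^2=O(1/b+\omega^2/b^2)=o(1)$. By (1), (5) and Jensen's inequality, the excess is at least $\langle h_c(1+v)\rangle$.

We test $v$ against $\psi$. Since $\mathbb E|\mu_k|^2=1/r$ for $k\ne0$, the first term of $v$ contributes to $\mathbb E\langle v\psi\rangle$ a Riemann sum with limit
$$\int\frac{(1-|\xi|/\beta)_+\,{\rm d}\xi}{(1+4\pi^2b^2\xi^2)(1+4\pi^2\ell^2\xi^2)}=\frac{1+o(1)}{2\ell}.$$
After integration by parts, the second term contributes at most
$$(\mathbb E\|J\|^2\,\mathbb E\|\psi'\|^2)^{1/2}\le\frac{1+o(1)}{4\ell}$$
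in absolute value. Hence $\mathbb E\langle v\psi\rangle\ge(1-o(1))/(4\ell)$.

By (6), we also have $\mathbb E\langle v\psi^2\rangle=o(1/\ell)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\langle h_c(1+v)\rangle\ge\frac c{(1+c)^2}\,\frac{(\mathbb E\langle v\psi\rangle)^2}{\mathbb E\langle(1+c+v)\psi^2\rangle}\ge\frac{(1-o(1))\,c}{4\ell(1+c)^3}.$$

### B. Matching motion rule

Let $U=t+\kappa_\ell*S$, so that $u=U'=1+\psi=\kappa_\ell*\mu$ is positive and has mass $r$. Move the sensors, in order, to the counting function $\lfloor U+\theta\rfloor$, where $\theta$ is an independent uniform variable.

Since $S-\kappa_\ell*S=-\ell^2\psi'$, we have $|J+\ell^2\psi'|\le1$. By (6) and Lemma 1, the cost is at most $(1+o(1))\ell/4=(1+o(1))\omega^2$.

Apply Lemma 2 with $\beta_1=\beta$ and $\beta_2=(1+\beta)/2$. Together with (6) and Markov's inequality, it gives
$$\mathbb E\,N^{-1}\|\mathbf T(\nu-u)\|_F^2=O(\ell^{-2}).$$
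The function $\sqrt{h_c}$ is Lipschitz on $[0,\infty)$. By the Hoffman–Wielandt inequality and (5),
$$\big(\mathbb E\,N^{-1}\mathsf{Tr}\,h_c(\mathbf T(\nu))\big)^{1/2}\le\big(\mathbb E\langle h_c(u)\rangle\big)^{1/2}+O(1/\ell).$$
Finally, $h_c(u)\le c(1+c)^{-3}\psi^2+C|\psi|^3$. By (6), the expected excess is at most $(1+o(1))\,c/[4\ell(1+c)^3]$. This proves Theorem 1. ∎

## VI. Analysis at the Nyquist Density

**Theorem 2.** *For fixed $\alpha>0$ and $\beta=1$,*
$$\lim_{\omega\to\infty}\omega\,\mathcal E^\pm(\omega)=\frac{\sqrt{6\pi^3}}{\Gamma(1/6)^3(1+\alpha)^2}\approx\frac{0.0791}{(1+\alpha)^2}.$$

At this density, each sensor missing from a long stretch leaves about one degree of freedom unobserved. A density deficit is therefore penalized linearly, which leads to a total variation problem.

Let $V(f)$ be the total variation of $f$ on the circle, divided by $r$. For $\eta>0$, let $f_\eta$ be the unique minimizer of $\frac12\|f-S\|^2+\eta V(f)$, and let $\Lambda_r(\eta)$ be the expected minimum.

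**Lemma 3.** *With $K=2\pi\,3^{1/3}/\Gamma(1/6)^2$,*
$$\lim_{\eta\to\infty}\limsup_{r\to\infty}\big|\eta^{-2/3}\Lambda_r(\eta)-\tfrac32K\big|=0.$$

*Proof:* See Appendix C.

The constant in Theorem 2 equals $K^{3/2}/[2(1+\alpha)^2]$. We take $\eta=(\omega^2/K)^{3/2}$, so that $\Lambda_r(\eta)=(\frac32+o(1))\omega^2$.

### A. Lower bound

Let $b=\lceil\omega^{3/2}\rceil$ and $\mathbf E_t=[\mathbf e_{t+1/2},\dots,\mathbf e_{t+b-1/2}]$. Since $N=r$, these columns are orthonormal, and $\langle\mathbf E_t\mathbf E_t^\dagger\rangle=(b/N)\mathbf I$. By (1) and (4), the excess is at least
$$b^{-1}\big\langle\mathsf{Tr}\,h_\alpha(\mathbf E_t^\dagger\mathbf R_{\mathbf x}\mathbf E_t)\big\rangle .$$

Write $\mathbf E_t^\dagger\mathbf R_{\mathbf x}\mathbf E_t=\mathbf A_t+\mathbf B_t$. Here $\mathbf A_t$ comes from the $n_t$ sensors in $(t,t+b]$, and $\mathbf B_t$ from the others. The bound $|\mathbf e_s^\dagger\mathbf e_y|\le1/(2\,{\rm dist}(s,y))$ gives, for every placement,
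$$\langle\mathsf{Tr}\,\mathbf B_t\rangle=\sum_{i=1}^b\int_b^r|\mathbf e_{i-1/2}^\dagger\mathbf e_y|^2{\rm d}y\le C\log b .$$
The kernel of $\mathbf A_t$ has dimension at least $(b-n_t)_+$. So the $(b-n_t)_+$ smallest eigenvalues of $\mathbf A_t+\mathbf B_t$ sum to at most $\mathsf{Tr}\,\mathbf B_t$. Since $h_\alpha\ge0$ and $h_\alpha(\lambda)\ge(1+\alpha)^{-2}-C\lambda$,
$${\rm MSE}_{\mathbf x}-m_0\ge\frac{\langle(1-n_t/b)_+\rangle}{(1+\alpha)^2}-\frac{C\log b}b.\tag{7}$$

Put $f(t)=b^{-1}\int_t^{t+b}(S-J)$. Its derivative $n_t/b-1$ has mean zero, so the numerator in (7) is $V(f)/2$. For a rule with $D\le\omega^2$, Lemma 1 gives
$$(\mathbb E\|f-S\|^2)^{1/2}\le(\mathbb E\|J\|^2)^{1/2}+\sqrt b\le(1+o(1))\omega .$$
Therefore
$$\mathbb EV(f)\ge\frac{\Lambda_r(\eta)-\frac12\mathbb E\|f-S\|^2}\eta\ge(1-o(1))\frac{K^{3/2}}\omega .$$
The last term of (7) is $o(1/\omega)$, and the lower bound follows.

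### B. Matching motion rule

We choose a target density, lay out slightly more than $r$ sites, and leave a sparse set of them empty.

*1) The target density.* For every $\eta'>0$,
$$\Lambda_r(\eta')\le\Lambda_r(\eta)+(\eta'-\eta)\,\mathbb EV(f_\eta).$$
Take $\eta'=(1\pm\epsilon)\eta$, use Lemma 3, and let $\epsilon\to0$. This gives
$$\mathbb EV(f_\eta)=(1+o(1))K^{3/2}/\omega,\qquad\mathbb E\|f_\eta-S\|^2=(1+o(1))\omega^2 .$$

The minimizer is monotone in the data. Indeed, if $S_1\le S_2$, replacing their minimizers by the pointwise minimum and maximum does not increase the sum of the two objectives, and minimizers are unique. Since $S\le S(\cdot+s)+s$ for $s\ge0$, it follows that $f_\eta'\ge-1$ as a measure.

Now set $b=\omega^{15/8}$ and $f=\phi_b*f_\eta$, where $\phi_b$ is a fixed smooth probability kernel rescaled to have support in $[-b,b]$. Then $f'\ge-1$, $V(f)\le V(f_\eta)$, and $\mathbb E\|f-S\|^2\le(1+o(1))\omega^2$. Writing $f=\phi_b*S+\phi_b*(f_\eta-S)$ and using (2), we also get
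$$\begin{aligned}\mathbb E\|f'\|^2&=O(b^{-1}+\omega^2b^{-2})=O(\omega^{-7/4}),\\ \mathbb E\|f''\|^2&=O(b^{-3}+\omega^2b^{-4})=O(\omega^{-11/2}).\end{aligned}\tag{8}$$

*2) The sites.* Let $p_+$ and $p_-$ be the positive and negative parts of $f'$, each increased by the same constant in $[0,1/r)$, so that both have mass $n=\lceil rV(f)/2\rceil$. Put $u=1+p_+$, and choose primitives $U$ of $u$ and $P$ of $p_-$ with $U-P=t+f$.

The measure $\nu_\theta$ of Lemma 2 has $r+n$ atoms $z_i$ per period, and consecutive atoms are at most $1$ apart. Apply that lemma with $\beta_2=1$ and $\beta_1=1-\omega^{-11/10}$. By (3), $N^{-1}\|\mathbf T(u)-\mathbf I\|_F^2\le\|p_+\|^2$. With (8), we obtain
$$\mathbb E\,N^{-1}\|\mathbf T(\nu_\theta)-\mathbf I\|_F^2=O(\omega^{-11/10}).\tag{9}$$

*3) The empty sites.* Leave $z_i$ empty if $\lfloor P(z_i)\rfloor>\lfloor P(z_{i-1})\rfloor$. Since $p_-\le u$, these floors differ by at most $1$. Hence exactly $n$ sites per period are empty, and the other $r$ sites have a counting function within $3$ of $t+f$. Move the sensors to them in order. Then $|J-(S-f)|\le3$, and by Lemma 1 the cost is at most $(1+o(1))\omega^2$.

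We next show that few empty sites are close together. Let $s\ge1$. If $(t,t+2s]$ contains $m\ge2$ empty sites, then $m-1\le\int_{t-1}^{t+2s}p_-$, and so
$$m(m-1)\le2\Big(\int_{t-1}^{t+2s}p_-\Big)^2 .$$
Integrate over $t$. A pair at distance at most $s$ is counted for a set of $t$ of length at least $s$. So there are at most $18sr\|p_-\|^2$ such ordered pairs per period.

Let $\rho$ be the counting measure of the empty sites. Summing over $s=1,2,4,\dots$ gives
$$\|\mathbf T(\rho)\|_F^2=\sum_{z,z'\ \rm empty}|\mathbf e_z^\dagger\mathbf e_{z'}|^2\le n+Cr\|p_-\|^2 .$$
Since $\mathbf R_{\mathbf x}=\mathbf T(\nu_\theta)-\mathbf T(\rho)$, (8), (9) and the triangle inequality yield
$$\mathbb E\,N^{-1}\|\mathbf R_{\mathbf x}-\mathbf I\|_F^2\le(1+o(1))\frac{K^{3/2}}{2\omega}.$$
As $h_\alpha(\lambda)\le(\lambda-1)^2/(1+\alpha)^2$, this proves Theorem 2. ∎

## VII. Analysis of the Undersampled Network

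**Theorem 3.** *Fix $\alpha>0$ and $\beta>1$, and let*
$$\omega_\star=\frac1{\sqrt{12}\,(\beta-1)}.$$
*If $\omega<\omega_\star$, then $\mathcal E^-(\omega)>0$. If $\omega\ge\omega_\star$, then $\mathcal E^+(\omega)=0$. If $\omega>\omega_\star$, then moreover $\mathcal E_r(\omega)=0$ for all large $r$.*

The Nyquist grid now has step $\Delta=1/\beta<1$. Let $\mathbf z$ minimize $\sum_{q=1}^r(z_q-\hat y_q)^2$ subject to $z_{q+r}=z_q+r$ and
$$g_q:=z_{q+1}-z_q-\Delta\ge0 .$$
The minimizer is characterized by periodic multipliers $w_q$ with
$$z_q-\hat y_q=w_{q-1}-w_q,\qquad w_q\ge0,\qquad w_qg_q=0.\tag{10}$$
The gaps indexed by $\mathcal O=\{q:g_q>0\}$ split the sensors into *clusters*. By (10), the displacements $z_q-\hat y_q$ sum to zero on each cluster. Let $p_n$ be the probability that a cluster starts at sensor $1$ and has size $n$.

**Lemma 4.** *Let $0<\Delta<1$.*

*(a) Given $\mathcal O$, the vector $(g_q)_{q\in\mathcal O}$ is uniform on the simplex with sum $r(1-\Delta)$.*

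*(b) For all $n$ and $r$, $p_n\le{\rm e}\,(\Delta{\rm e}^{1-\Delta})^{n-1}$.*

*(c) As $r\to\infty$,*
$$Q_r:=\frac1r\sum_{q=1}^r\mathbb E(z_q-\hat y_q)^2\to\frac{\Delta^2}{12(1-\Delta)^2}-\frac{\Delta^2}{12}.$$

*Proof:* See Appendix D.

For $\Delta=1/\beta$, the limit in (c) is $\omega_\star^2-\Delta^2/12$.

### A. Lower bound

Suppose that, along a sequence of values of $r$, there are rules with $D\le\omega^2$ whose expected excess tends to $0$. We show that $\omega\ge\omega_\star$.

We may assign the sensors to their final points in the cheapest periodic way. This assignment is order preserving, because swapping an inverted pair in every period lowers the cost. Put
$$s_q=y_{q+1}-y_q,\qquad\varepsilon_q={\rm dist}(s_q,\{\Delta,2\Delta,\dots\})\le1,\qquad\gamma_q=|\mathbf e_{y_q}^\dagger\mathbf e_{y_{q+1}}|.$$
We write ${\rm Av}$ for $r^{-1}\sum_{q=1}^r\mathbb E$.

*1) The gaps are close to multiples of $\Delta$.* The pairs $(q,q+1)$ split into three families of disjoint pairs. The corresponding $2\times2$ blocks of $\mathbf G_{\mathbf x}^\dagger\mathbf G_{\mathbf x}$ have eigenvalues $1\pm\gamma_q$. By (1) and (4), ${\rm Av}\,\gamma_q^2\to0$.

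From $\gamma_q\ge|\sin\pi\beta s_q|/(\pi\beta s_q)$ we get $\varepsilon_q\le2(1+s_q)\gamma_q$. Since ${\rm Av}\,s_q=1$,
$${\rm Av}\,\varepsilon_q\le{\rm Av}\sqrt{\varepsilon_q}\le2\,({\rm Av}\,\gamma_q)^{1/2}\to0.\tag{11}$$

*2) The cost splits.* By (10) and summation by parts,
$$D=Q_r+{\rm Av}(y_q-z_q)^2+2\,{\rm Av}\,w_q(s_q-\Delta).$$
Inside a cluster, $2w_q-w_{q-1}-w_{q+1}=\Delta-(\hat y_{q+1}-\hat y_q)\le1$, and $w$ vanishes at both ends. Thus $w_q\le n^2$ on a cluster of size $n$, and ${\rm Av}\,w_q^2$ is bounded by Lemma 4(b). Since $s_q-\Delta\ge-\varepsilon_q$, (11) gives
$$D\ge Q_r+{\rm Av}\,{\rm dist}(y_q-z_q,\Delta\mathbb Z)^2-o(1).\tag{12}$$

*3) Rounding costs $\Delta^2/12$.* The function ${\rm dist}(\cdot,\Delta\mathbb Z)^2$ has mean $\Delta^2/12$ and an absolutely convergent Fourier series. Fix an integer $m\ne0$, and put $Y_q={\rm e}^{{\rm j}2\pi my_q/\Delta}$ and $Z_q={\rm e}^{-{\rm j}2\pi mz_q/\Delta}$. Both sequences have period $r$. It suffices to show that ${\rm Av}\,Y_qZ_q\to0$.

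Let $r\ge2d$ and condition on $\mathcal O$. Suppose it has $k$ elements, of which $i$ lie in $\{1,\dots,d\}$. If $0<i<k$, Lemma 4(a) shows that $z_{1+d}-z_1-d\Delta$ is $r(1-\Delta)$ times a ${\rm Beta}(i,k-i)$ variable. Its density is log-concave, with variance
$$\sigma^2\ge(1-\Delta)^2\min(i,k-i)/3 .$$
Such a density is unimodal and bounded by $C/\sigma$. Integration by parts gives
$$\big|\mathbb E[Z_1\overline{Z_{1+d}}\mid\mathcal O]\big|\le C\min(i,k-i)^{-1/2}.$$
If $\min(i,k-i)\le I$, then one of the sensors $1,\dots,2d+1$ lies in a cluster of size at least $d/(I+1)$. For fixed $I$, Lemma 4(b) shows that the probability of this tends to $0$ as $d\to\infty$. Hence $\mathbb E[Z_1\overline{Z_{1+d}}]\to0$ as $d\to\infty$, uniformly in $r\ge2d$.

The law of the gaps of $\mathbf z$ is invariant under cyclic shifts, and $|Y_{q+1}-Y_q|\le C|m|\varepsilon_q$. Averaging over windows of $L$ sensors therefore gives
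$$|{\rm Av}\,Y_qZ_q|\le\mathbb E\Big|\frac1L\sum_{q=1}^LZ_q\Big|+C|m|L\,{\rm Av}\,\varepsilon_q .$$
Let $r\to\infty$ and then $L\to\infty$. The second term vanishes by (11), and the first by the decay of correlations.

Now (12) and Lemma 4(c) give $\omega^2\ge\omega_\star^2$.

### B. Matching motion rule

Round $\mathbf z$ to a randomly shifted Nyquist grid:
$$y_q=\Delta\big(\lfloor z_q/\Delta+\theta\rfloor+\tfrac12-\theta\big),$$
with $\theta$ independent and uniform on $[0,1)$. These are distinct grid points on the circle, so the excess is zero.

The rounding error has mean square $\Delta^2/12$. It is constant on each cluster, and hence orthogonal to $\mathbf z-\hat{\mathbf y}$. The cost is therefore $D=Q_r+\Delta^2/12\to\omega_\star^2$, which settles the case $\omega>\omega_\star$.

For $\omega=\omega_\star$, use this rule with probability $\min(1,\omega^2/D)\to1$, and otherwise do not move. This proves Theorem 3. ∎

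---

**Example.** *A field has 10% more harmonics than there are sensors. How far must the sensors travel to reach the best possible MSE?*

Here $\beta=1.1$ and $\omega_\star\approx2.89$. In every sufficiently large network, a root mean square displacement of three mean spacings attains $m_0$ exactly. A displacement of $2.8$ spacings leaves an excess bounded away from zero. The threshold does not depend on the noise level.

---

## VIII. Summary of Results

For fixed $\alpha>0$, in the large network limit, the results are as follows.

| Regime | Least excess $\mathcal E^\pm(\omega)$ | Motion rule |
|---|---|---|
| $\beta<1$ | $\sim\dfrac{\alpha\beta}{16(1+\alpha\beta)^3\,\omega^2}$ as $\omega\to\infty$ | Smooth the density exponentially |
| $\beta=1$ | $\sim\dfrac{\sqrt{6\pi^3}}{\Gamma(1/6)^3(1+\alpha)^2\,\omega}$ as $\omega\to\infty$ | Minimize total variation, and leave sparse sites empty |
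| $\beta>1$ | Zero if and only if $\omega^2\ge\dfrac1{12(\beta-1)^2}$ | Separate the sensors, then round to the Nyquist grid |

Since $\mathcal E^-$ is nonincreasing, it is positive at every finite $\omega$ when $\beta\le1$. In that range, the bound $\alpha\beta/(1+\alpha\beta)$ of [1] can thus be strictly raised for every fixed motion budget. Theorems 1 and 2 give the exact leading term of the improvement for large budgets.

## IX. Conclusions

We determined how much controlled motion can reduce the reconstruction error of a large, randomly deployed one-dimensional network. The return on motion changes at the Nyquist density, where convergence to the optimum is slowest. For $\beta\le1$ our formulas give the leading order as $\omega\to\infty$, with no claim of uniformity in $\alpha$ or $\beta$. The full curve at finite $\omega$, multidimensional fields, and motion that adapts to the measures are not treated.

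## Appendix A: Proof of Lemma 1

Let $d_q=y_q-\hat y_q$. Write $J=J_+-J_-$, where $J_+$ is the sum of the indicators of the intervals $[\hat y_q,y_q)$ with $d_q>0$. Let $n_q(s)$ count the initial points in $(\hat y_q,\hat y_q+s]$.

For $p>q$, two of these intervals overlap in length at most $(y_q-\hat y_p)_+$. Hence
$$\int_0^rJ_+^2\le\sum_{1\le q\le r,\ d_q>0}\Big(d_q+2\int_0^{d_q}n_q(s)\,{\rm d}s\Big).$$
The mirror image bound holds for $J_-$, and $J^2\le J_+^2+J_-^2$. For an order-preserving rule all three are equalities, since $y_p\ge y_q$ for $p>q$ and $J_+J_-=0$.

Put $X_q(s)=|n_q(s)+\frac12-s|$. For every $d\ge0$,
$$\Big|d+2\int_0^dn_q-d^2\Big|\le2\int_0^dX_q\le\epsilon d^2+2\int_0^\infty(X_q(s)-\epsilon s)_+\,{\rm d}s .$$
The last integral does not depend on the rule.

For $s<r$, the count $n_q(s)$ is binomial with parameters $r-1$ and $s/r$. Also, $X_q$ has period $r$. So $\mathbb EX_q(s)^6\le C(1+s)^3$ for all $s$. For $s\ge1$ use $(X-\epsilon s)_+\le X^6/(\epsilon s)^5$, and for $s<1$ use $(X-\epsilon s)_+\le X$. The last integral then has expectation at most $C_\epsilon$. Summing over $q$ proves both claims. ∎

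## Appendix B: Proof of Lemma 2

Let $g_m={\rm e}^{{\rm j}2\pi mU}$, which has period $r$. The Fourier series of the sawtooth gives, in $L^2({\rm d}\theta\,{\rm d}t)$,
$$\lfloor U+\theta\rfloor-U-\theta+\frac12=\sum_{m\ne0}\frac{{\rm e}^{{\rm j}2\pi m\theta}g_m}{{\rm j}2\pi m}.$$
The derivative of the left side is $\nu_\theta-u$. By orthogonality in $\theta$,
$$\mathbb E_\theta|(\nu_\theta-u)_k|^2=(k/r)^2\sum_{m\ne0}m^{-2}|(g_m)_k|^2 .$$

Let $\tilde\chi$ be the indicator of $\{|\xi|\le(\beta_1+\beta_2)/2\}$, convolved with a fixed smooth even probability kernel rescaled to have support of length $\beta_2-\beta_1$. Then $0\le\tilde\chi\le1$, with $\tilde\chi=1$ for $|\xi|\le\beta_1$ and $\tilde\chi=0$ for $|\xi|\ge\beta_2$. Its inverse Fourier transform $\chi(s)$ is bounded in modulus by $1/|s|$ times a rapidly decaying function of $(\beta_2-\beta_1)s$. Therefore
$$\int s^2|\chi(s)|\,{\rm d}s\le C(\beta_2-\beta_1)^{-2}.$$

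Put $\chi_m(s)=|m|\chi(ms)$, whose transform $\tilde\chi(\xi/m)$ equals $1$ for $|\xi|\le\beta_1$. By (3) and $\|g_m\|=1$,
$$\mathbb E_\theta\frac1N\|\mathbf T(\nu_\theta-u)\|_F^2\le\beta^2\sum_{m\ne0}\frac1{m^2}\Big(1-\frac{\beta_1}\beta+\|\chi_m*g_m\|^2\Big).\tag{13}$$
Taylor's formula gives $U(t-s)=U(t)-su(t)+R_s(t)$, with $\|R_s\|\le s^2\|u'\|/2$. Hence
$$|\chi_m*g_m(t)|\le\tilde\chi(u(t))+2\pi|m|\int|\chi_m(s)|\,|R_s(t)|\,{\rm d}s .$$
By Minkowski's inequality, uniformly in $m$,
$$\|\chi_m*g_m\|\le\langle1\{u<\beta_2\}\rangle^{1/2}+C(\beta_2-\beta_1)^{-2}\|u'\| .$$
Substituting in (13) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

For $g\in L^2[0,T]$, let $\Phi_\eta(g;T)$ be the minimum of $\frac12\int_0^T(f-g)^2+\eta\,{\rm TV}(f)$, where ${\rm TV}$ is the total variation on $(0,T)$. The minimizer is unique. By truncation, it takes values between $\inf g$ and $\sup g$.

We first prove that a standard Brownian motion $B$ satisfies
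$$\big|\mathbb E\,\Phi_1(B;T)-\tfrac32KT\big|\le C\sqrt T.\tag{14}$$

*a) A stable process.* Fix a level $x$, and put $X(t)=\int_0^t(B_s-x)\,{\rm d}s$. Let $L_t$ be the local time at $x$, normalized as an occupation density, and let $\tau_l=\inf\{t:L_t>l\}$. By the strong Markov property, $Y_l=X(\tau_l)-X(\tau_0)$ is a Lévy process in the filtration $(\mathcal F_{\tau_l})$.

For $\vartheta>0$ and $y\ge0$, define
$$\varphi(y)=\frac{{\rm Ai}\big((2\vartheta)^{1/3}{\rm e}^{-{\rm j}\pi/6}y\big)}{{\rm Ai}(0)},\qquad\varphi(-y)=\overline{\varphi(y)}.$$
This function is bounded and solves $\frac12\varphi''+{\rm j}\vartheta y\varphi=0$ for $y\ne0$. By the Itô–Tanaka formula,
$$\varphi(B_t-x)\exp\big({\rm j}\vartheta X(t)-L_t\,\Re\varphi'(0+)\big)$$
is a local martingale, and it is bounded up to time $\tau_l$. Use optional stopping, the value $-{\rm Ai}'(0)/{\rm Ai}(0)=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$, and $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$. We obtain
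$$\mathbb E\,{\rm e}^{{\rm j}\vartheta Y_l}={\rm e}^{-c_0l|\vartheta|^{1/3}},\qquad c_0=\frac{6^{1/3}\pi}{\Gamma(1/3)^2}.$$

*b) The mean time for a rise.* Let $m(H)$ be the mean time until $Y$ exceeds its running minimum by more than $H$.

We use two classical formulas [20], [21]. Consider the symmetric stable process with exponent $|\vartheta|^\gamma$, started at $\epsilon\in(0,H)$. Its mean exit time from $(0,H)$ and its probability of exiting upward are, respectively,
$$\frac{(\epsilon(H-\epsilon))^{\gamma/2}}{\Gamma(1+\gamma)}\qquad\text{and}\qquad\frac{\Gamma(\gamma)}{\Gamma(\gamma/2)^2}\int_0^{\epsilon/H}(s(1-s))^{\gamma/2-1}{\rm d}s .$$

Run successive trials of $Y$. A trial that starts at $y$ ends when $Y$ leaves $(y-\epsilon,y-\epsilon+H)$. Let $\Theta$ be the time of the first upward exit. Every trial up to $\Theta$ starts at a running minimum. So the rise is below $H$ before $\Theta$, and at least $H-\epsilon$ at $\Theta$. It follows that
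$$m(H-2\epsilon)\le\mathbb E\Theta\le m(H).$$
By Wald's identity, $c_0\mathbb E\Theta$ is the ratio of the two classical expressions at $\gamma=1/3$. By scaling, $m(H)=H^{1/3}m(1)$. Letting $\epsilon\to0$ gives
$$m(H)=\frac{H^{1/3}\,\Gamma(1/6)^2}{2c_0\,\Gamma(1/3)^2},\qquad\text{so}\qquad\frac1{m(2\eta)}=K\eta^{-1/3}.\tag{15}$$

*c) Counting oscillations.* Set $\sigma_0=0$. For odd $i$, let $\sigma_i$ be the first time that $Y$ rises by more than $H$ above its minimum since $\sigma_{i-1}$. For even $i$, use a fall below its maximum since $\sigma_{i-1}$. By symmetry and the strong Markov property, the increments $\sigma_i-\sigma_{i-1}$ are i.i.d. with mean $m(H)$.

Let $n_H=\#\{i\ge1:\sigma_i\le L_T\}$. The variable $L_T$ is a stopping time for $(\mathcal F_{\tau_l})$. Work conditionally on $\mathcal F_{\tau_0}$. Wald's identity gives $\mathbb E\sigma_{n_H+1}=m(H)(\mathbb En_H+1)$. The overshoot $\sigma_{n_H+1}-L_T$ has mean at most $m(H)$, since a fresh move of the required sign after $L_T$ completes the current stage. Hence
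$$\big|\mathbb E[\,n_H-L_T/m(H)\mid\mathcal F_{\tau_0}]\big|\le1.\tag{16}$$

*d) Level sets.* Let $f$ be the minimizer for $\Phi_\eta(B;T)$. We use two standard facts on total variation [22]. First, for almost every $x$, the set $A=\{f>x\}$ minimizes
$$\eta\,W(A)-\int_A(B_t-x)\,{\rm d}t,$$
where $W(A)$ is the number of essential boundary points of $A$ in $(0,T)$. Second, with $W_x=W(\{f>x\})$, the coarea formula states that ${\rm TV}(f)=\int W_x\,{\rm d}x$.

Local changes to $A$ have three consequences.

- Shifting a boundary point shows that $B=x$ there.
- Switching the interval between two consecutive boundary points shows that the increments of $X$ over such intervals alternate in sign and have size at least $2\eta$.
- Inserting a new interval shows that $X$ cannot fall by more than $2\eta$ within a component of $A$, or rise by more than $2\eta$ within a component of its complement.

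We claim that, whenever $0<H_-<2\eta<H_+$,
$$n_{H_+}-2\le W_x\le n_{H_-}+2 .$$
For the left inequality, the first $n_{H_+}-1$ stages give that many alternating moves of $X$ in $[0,T]$, each larger than $2\eta$. By the third property, they force at least $n_{H_+}-2$ boundary points.

For the right inequality, note that at each boundary point $X-X(\tau_0)$ equals $Y_l$ or $Y_{l-}$ for some $l\le L_T$. By the second property, $Y$ makes $W_x-1$ alternating moves larger than $H_-$ by time $L_T$. Discarding the first move if it is a fall, we get $n_{H_-}\ge W_x-2$.

On $\{\tau_0\ge T\}$, all of $W_x$, $n_H$ and $L_T$ vanish. Use (15) and (16), and let $H_\pm\to2\eta$:
$$\big|\mathbb EW_x-K\eta^{-1/3}\,\mathbb EL_T\big|\le3\,\mathbb P(\tau_0<T).$$
Now integrate over $x$. The local times integrate to $T$, and $\mathbb P(\tau_0<T)$ integrates to the expected range of $B$. Thus
$$\big|\mathbb E\,{\rm TV}(f)-KT\eta^{-1/3}\big|\le C\sqrt T\qquad\text{for all }\eta>0 .$$
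The function $\eta\mapsto\Phi_\eta(B;T)$ is concave, tends to $0$ as $\eta\to0$, and has derivative ${\rm TV}(f)$ almost everywhere. Integrating over $\eta\in(0,1)$ proves (14).

*e) From Brownian motion to the sensors.* Fix $T$, and cut the circle into equal arcs whose length $\ell$ tends to $T\eta^{2/3}$ as $r\to\infty$. The increments of $S$ have the same law on each arc.

Restricting $f_\eta$ to the arcs bounds $\Lambda_r$ from below. Joining the minimizers of the separate arcs bounds it from above. Each junction adds a jump no larger than the sum of the oscillations of $S$ on the two adjacent arcs. By Doob's inequality for the martingale $S(t)/(1-t/r)$, these have mean at most $C\sqrt\ell$ for large $r$. Hence
$$\big|\Lambda_r(\eta)-\ell^{-1}\mathbb E\,\Phi_\eta(S;\ell)\big|\le C\eta/\sqrt\ell .$$

Put $S^\eta(t)=\eta^{-1/3}S(\eta^{2/3}t)$. Then $\Phi_\eta(S;\ell)=\eta^{4/3}\Phi_1(S^\eta;\ell\eta^{-2/3})$. As $r\to\infty$, $S$ converges in law on bounded intervals to a compensated Poisson process. As $\eta\to\infty$, the rescaling of that process converges to $B$.

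The functional $\sqrt{\Phi_1}$ is Lipschitz on $L^2$, and a linear change of time absorbs the converging interval length. The bound $\Phi_1(g;T)\le\frac12\int g^2$ and the bounded fourth moments of $S^\eta$ give uniform integrability. So the expectations converge, and (14) yields
$$\limsup_{\eta\to\infty}\limsup_{r\to\infty}\big|\eta^{-2/3}\Lambda_r(\eta)-\tfrac32K\big|\le C/\sqrt T .$$
Let $T\to\infty$. ∎

## Appendix D: Proof of Lemma 4

*a) The law of the clusters.* The initial gaps $\hat s_q=\hat y_{q+1}-\hat y_q$ are uniform on the simplex with sum $r$. By (10),
$$\hat s_q=\Delta+g_q+w_{q+1}+w_{q-1}-2w_q .$$
Fix $\mathcal O$, with cluster sizes $n_1,\dots,n_k$. In a cluster of size $n$, the constraints $w\ge0$ and $\hat s\ge0$ confine the $n-1$ internal gaps to a polytope. Its volume is $v_n\Delta^{n-1}$, where $v_n$ depends only on $n$, and $v_1=1$.

Given the internal gaps, the remaining gaps are translates of $(g_q)_{q\in\mathcal O}$, and they are automatically positive. This proves (a), and gives
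$$\mathbb P(\mathcal O)=\frac{(r-1)!}{r^{r-1}}\,\frac{(r(1-\Delta))^{k-1}}{(k-1)!}\prod_{i=1}^kv_{n_i}\Delta^{n_i-1}.$$
These probabilities sum to $1$ for every $r$ and every $\Delta\in(0,1)$. As $\Delta\to1$, only the $r$ sets with $k=1$ contribute. Hence $v_r=r^{r-1}/r!$.

*b) Cluster sizes.* Thus $\mathcal V(x)=\sum v_nx^n$ is the tree function. By Lagrange inversion, the coefficient of $x^m$ in ${\rm e}^{t\mathcal V(x)}$ is $t(t+m)^{m-1}/m!$. Sum $\mathbb P(\mathcal O)$ over the clusters of the other $m=r-n$ sensors, taking $t=r(1-\Delta)/\Delta$:
$$p_n=\frac{1-\Delta}{n\Delta(1-n\Delta/r)}\binom rn\Big(\frac{n\Delta}r\Big)^n\Big(1-\frac{n\Delta}r\Big)^{r-n}.$$
The first factor is at most $1/(n\Delta)$. The rest is a binomial probability, which is at most $(\Delta{\rm e}^{1-\Delta})^n$ by Chernoff's bound. This proves (b).

As $r\to\infty$, $p_n/(1-\Delta)$ tends to the Borel probability ${\rm e}^{-n\Delta}(n\Delta)^{n-1}/n!$. The third moment of the Borel law is $(1+2\Delta)/(1-\Delta)^5$. Since $\sum np_n=1$, dominated convergence gives
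$$\sum_n(n^3-n)p_n\to\frac{1+2\Delta}{(1-\Delta)^4}-1.\tag{17}$$

*c) The cost.* Fix $\hat{\mathbf y}$ and vary $\Delta$. On each cluster, with bars denoting cluster averages,
$$z_q-\hat y_q=\Delta(q-\bar q)-(\hat y_q-\bar{\hat y}).$$
The optimality conditions are closed, have a unique solution, and are linear for each $\mathcal O$. So $\mathbf z$ and $\mathbf w$ are continuous and piecewise affine in $\Delta$.

By (10) and summation by parts, the derivative of $\sum_q(z_q-\hat y_q)^2$ is $2\sum_qw_q$, which is continuous. Both the sum and its derivative vanish at $\Delta=0$. On each piece, the second derivative is $2\sum_q(q-\bar q)^2$, to which a cluster of size $n$ contributes $(n^3-n)/6$.

The expected number of clusters of size $n$ is $rp_n$. By (b) and (17),
$$Q_r\to\frac16\int_0^\Delta(\Delta-t)\Big[\frac{1+2t}{(1-t)^4}-1\Big]{\rm d}t=\frac{\Delta^2}{12(1-\Delta)^2}-\frac{\Delta^2}{12}.$$
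This proves (c). ∎

## References

[1] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," *IEEE Trans. Signal Process.*, vol. 56, 2008; arXiv:0707.0796.

[2] Ø. Ryan and M. Debbah, "Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle," arXiv:0802.3570.

[3] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[4] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "On the d-dimensional quasi-equally spaced sampling," arXiv:0806.3681.

[5] H. Xu and Y. Shen, "Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models," arXiv:2609.29286.

[6] R. Kapelko and E. Kranakis, "On the displacement for covering a unit interval with randomly placed sensors," arXiv:1507.08923.

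[7] J. Guo and H. Jafarkhani, "Movement-efficient sensor deployment in wireless sensor networks," arXiv:1710.04746.

[8] R. Kapelko, "On the energy efficient displacement of random sensors for interference and connectivity," arXiv:1611.06329.

[9] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, "Scaling hypothesis for the Euclidean bipartite matching problem," *Phys. Rev. E*, vol. 90, 2014.

[10] L. Ambrosio, F. Stra, and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields*, vol. 173, 2019.

[11] Z. Kabluchko and M. Lifshits, "Least energy approximation for processes with stationary increments," *J. Theoret. Probab.*, vol. 30, 2017.

[12] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR-Izv.*, vol. 6, 1972.

[13] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

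[14] Ph. A. Martin and J. Piasecki, "Aggregation dynamics in a self-gravitating one-dimensional gas," *J. Stat. Phys.*, vol. 84, 1996.

[15] C. Giraud, "Clustering in a self-gravitating one-dimensional gas at zero temperature," *J. Stat. Phys.*, vol. 105, 2001.

[16] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651.

[17] A. Dunlap, "Expected regularized total variation of Brownian motion," arXiv:1511.03633.

[18] J. Neveu and J. Pitman, "Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion," *Séminaire de Probabilités XXIII*, 1989.

[19] P. Biane and M. Yor, "Valeurs principales associées aux temps locaux browniens," *Bull. Sci. Math.*, vol. 111, 1987.

[20] R. K. Getoor, "First passage times for symmetric stable processes in space," *Trans. Amer. Math. Soc.*, vol. 101, 1961.

[21] R. M. Blumenthal, R. K. Getoor, and D. B. Ray, "On the distribution of first hits for the symmetric stable processes," *Trans. Amer. Math. Soc.*, vol. 99, 1961.

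[22] A. Chambolle, V. Caselles, D. Cremers, M. Novaga, and T. Pock, "An introduction to total variation for image analysis," in *Theoretical Foundations and Numerical Methods for Sparse Recovery*. De Gruyter, 2010.
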